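# Coordinated Beamforming for MISO Interference Channel: A Short Proof of NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Base stations with several antennas can protect one another's users by coordinating their beams. In this paper we consider the single carrier multiple-input single-output (MISO) interference channel, with interference treated as noise, a power budget at each transmitter, and the number of users part of the input. Liu, Dai and Luo showed that maximizing the proportional fairness or the harmonic mean utility is NP-hard when the transmitters have at least two antennas. We give a short proof that covers both utilities with one transformation from the independent set problem. It needs no description of the optimal beamformers, and all noise powers and power budgets equal one. Together with the known hardness of approximating independent sets in bounded degree graphs, the same transformation shows that both problems are strongly NP-hard and have no polynomial time approximation scheme unless P = NP.

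**Index Terms**

MISO interference channel, coordinated beamforming, complexity, proportional fairness, harmonic mean, independent set.

## I. INTRODUCTION

When neighboring cells share a frequency band, a beam that serves one user may disturb several others. Coordinated beamforming chooses all beams together so as to maximize a utility of the users' rates. Two common choices are the geometric mean of the rates (proportional fairness) and their harmonic mean. For both, the complexity of the single carrier problem depends on the number $L$ of antennas per transmitter. The problem has a convex reformulation when $L=1$ [2], and it is NP-hard when $L\ge2$. This is the main result of Liu, Dai and Luo [1, Theorems 3.1 and 3.2].

In this paper we give a simpler proof of that result. We represent each vertex and each edge of a graph by a user. An edge transmitter needs only two antennas, and at full power it can avoid one of its endpoints but not both. The vertices avoided by all of their edges therefore form an independent set. An edge could protect both endpoints by lowering its power, but a pairing argument shows that it loses essentially as much rate as its partner vertex gains. The optimal utility thus determines the independence number of the graph.

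### A. Related Work

The proof in [1] passes from NAE-SAT to an intermediate problem, MAX-2UNANIMITY, and then builds a separate channel for each utility. Its central step shows that the relevant optimal beamformers take one of two values. For the harmonic mean, this requires curvature estimates, a KKT and sensitivity analysis, and checks over several numerical intervals. The proportional fairness case is given in outline. We replace all of this by a single two-sided estimate of the optimal value. As in [1], the channel gains in the basic transformation are large numbers with polynomially many bits.

The independent set problem has been used before in this area. Luo and Zhang [2] used it for sum-rate maximization, and Razaviyayn, Sanjabi and Luo [3] for the total degrees of freedom. Those transformations switch users off, which makes either fairness utility zero. Reference [3] also treats the decision to null a link as a Boolean variable. Closest in spirit is the work of Locatelli and Luo [4], who use the independent set problem for the geometric and harmonic mean utilities in power control over two tones. Their model differs from the one here, since rates add across tones whereas amplitudes add across antennas. We know [4] only through its abstract and have not compared the constructions. Further hardness results for two tones and for outage constrained beamforming appear in [5] and [6].

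Two of our devices are standard. Measuring rates in units of the logarithm of a large gain is the generalized degrees of freedom viewpoint of [7]. Selecting the vertices that precede all of their neighbors in an ordering is familiar from the proof of the Caro–Wei bound [8].

*Notation:* Vectors are set in boldface, $(\cdot)^\dagger$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean norm. The first two coordinate vectors of $\mathbb C^L$ are $\mathbf u_1$ and $\mathbf u_2$. Logarithms are natural; another base only rescales the utilities.

## II. PROBLEM FORMULATION

There are $K$ users, each consisting of a transmitter with $L$ antennas and a receiver with one. Let $\mathbf h_{jk}\in\mathbb C^L$ be the channel from transmitter $j$ to receiver $k$. User $k$ has noise power $\sigma_k^2>0$, power budget $P_k>0$ and beamformer $\mathbf v_k\in\mathbb C^L$. Its signal-to-interference-plus-noise ratio and its rate are

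$$
\mathrm{SINR}_k=\frac{|\mathbf h_{kk}^\dagger\mathbf v_k|^2}{\sigma_k^2+\sum_{j\ne k}|\mathbf h_{jk}^\dagger\mathbf v_j|^2},\qquad r_k=\log(1+\mathrm{SINR}_k).
$$

The coordinated beamforming problem is

$$
\begin{aligned}
\max\quad & H(r_1,\dots,r_K)\\
\text{s.t.}\quad & \|\mathbf v_k\|^2\le P_k,\quad 1\le k\le K,
\end{aligned}\tag{1}
$$

where $H$ is one of the following, numbered as in [1]:

- Proportional fairness utility: $H_2=\big(\prod_{k} r_k\big)^{1/K}$.
- Harmonic mean utility: $H_3=K/\sum_{k} r_k^{-1}$.

Both are zero if some rate is zero. We write $H^*$ for the optimal value of (1). The decision version asks whether $H^*\ge\theta$, for rational data and a rational threshold $\theta$.

## III. COMPLEXITY ANALYSIS

In this section, we record three properties shared by the two utilities and then treat both at once.

### A. Properties of the Utilities

For an integer $0\le s\le K$, let $\mu(s)$ be the utility when $s$ rates equal $2$ and the others equal $1$. Thus $\mu(s)=2^{s/K}$ for $H_2$, and $\mu(s)=2K/(2K-s)$ for $H_3$.

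**(P1)** $H$ is symmetric, nondecreasing in each rate, and satisfies $H(c\,\mathbf r)=cH(\mathbf r)$ for $c>0$.

**(P2)** $H$ does not decrease when two rates are both replaced by their average.

**(P3)** $\mu(s-1)\le\big(1-\frac1{2K}\big)\mu(s)$ for $1\le s\le K$.

Property (P1) is clear. Property (P2) follows from $xy\le\big(\frac{x+y}{2}\big)^2$ and $\frac1x+\frac1y\ge\frac4{x+y}$. For (P3), the ratio $\mu(s-1)/\mu(s)$ equals $1-\frac1{2K-s+1}$ for $H_3$. For $H_2$ it equals $2^{-1/K}$, and $2^{-x}\le1-x/2$ on $[0,1]$ by convexity.

### B. Maximization of the Proportional Fairness and Harmonic Mean Utilities

**Theorem 3.1 (Proportional Fairness and Harmonic Mean Utilities):** *Let $H=H_2$ or $H_3$. When $L=1$, problem (1) has an equivalent convex formulation. For every fixed $L\ge2$ it is NP-hard, even if all noise powers and power budgets equal one and all channel entries are nonnegative integers.*

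The case $L=1$ is due to [2], and Appendix A gives the short argument. For $L\ge2$ we start from the following problem, which is NP-complete [9].

**Definition 3.1:** A set of vertices of a graph $G$ is *independent* if no two of them are adjacent. Let $\alpha$ denote the largest size of such a set. Given $G$ and an integer $s$, the *INDEPENDENT SET* problem asks whether $\alpha\ge s$.

Let $G$ be a simple graph with vertices $1,\dots,n$ and edge set $E$, and let $N$ be a perfect square to be chosen later. We create one "vertex user" $i$ for each vertex and one "edge user" $e$ for each edge, so that $K=n+|E|$. All noise powers and power budgets are $1$. For each vertex $i$, set $\mathbf h_{ii}=N\mathbf u_1$. For each edge $e=\{i,j\}$ with $i<j$, set

$$
\mathbf h_{ee}=\sqrt N(\mathbf u_1+\mathbf u_2),\qquad \mathbf h_{ei}=\sqrt N\,\mathbf u_1,\qquad \mathbf h_{ej}=\sqrt N\,\mathbf u_2 .
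$$

All other channel vectors are zero. Each endpoint of $e$ thus hears one antenna of transmitter $e$, while receiver $e$ hears both. Writing $x_{ei}$ and $x_{ej}$ for the first two entries of $\mathbf v_e$, we have

$$
\mathrm{SINR}_e=N|x_{ei}+x_{ej}|^2,\qquad
\mathrm{SINR}_i=\frac{N^2|\mathbf u_1^\dagger\mathbf v_i|^2}{1+I_i},\qquad
I_i=N\sum_{e\ni i}|x_{ei}|^2. \tag{2}
$$

Table I shows the correspondence behind the construction.

**TABLE I. CORRESPONDENCE BETWEEN THE GRAPH AND THE CHANNEL**

| Graph | Channel (2) |
|---|---|
| vertex in the independent set | interference free user, rate about $2\log N$ |
| vertex outside the set | user with rate at least about $\log N$ |
| edge | user with rate about $\log N$, interfering with one endpoint |

The whole analysis is contained in the next lemma.

**Lemma 3.1:** *Suppose that $N>D\ge1$ and that every vertex of $G$ has degree at most $D-1$. Then the channel (2) satisfies*

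$$
\mu(\alpha)\log(N/D)\ \le\ H^*\ \le\ \mu(\alpha)\log(3N).
$$

*Proof:* For the lower bound, let $S$ be an independent set of size $\alpha$. Every edge $e$ has an endpoint $i\notin S$. Choose one, set $x_{ei}=1$, and set the other entries of $\mathbf v_e$ to zero. Let every vertex user transmit $\mathbf u_1$.

Then every edge user has SINR $N$, and every vertex user in $S$ has SINR $N^2$. Any other vertex user has $1+I_i\le DN$, so its SINR is at least $N/D$. Hence all rates are at least $\log(N/D)$, and $\alpha$ of them are at least $2\log(N/D)$. The lower bound follows from (P1).

For the upper bound, take any feasible beamformers and put $\rho=\log(3N)$. Since $|x+y|^2\le2|x|^2+2|y|^2$, equation (2) and the power constraints give, for every vertex $i$ and edge $e=\{i,j\}$,

$$
\mathrm{SINR}_i\le\frac{N^2}{1+I_i},\qquad \mathrm{SINR}_e\le 2\min\{N,\ I_i+I_j\}.
$$

In particular,

$$
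r_i\le2\rho,\qquad r_e\le\rho. \tag{3}
$$

If $I_j\le I_i$, then $\mathrm{SINR}_e\le4I_i$, so $\mathrm{SINR}_i\cdot\mathrm{SINR}_e\le4N^2$. Therefore

$$
r_i+r_e\le\log\big(1+N^2+2N+4N^2\big)\le2\rho
\qquad\text{whenever } e=\{i,j\}\text{ and } I_j\le I_i. \tag{4}
$$

Now list the vertices in nondecreasing order of $I_i$, and let $S$ be the set of vertices with no earlier neighbor. This set is independent, so $|S|\le\alpha$. Pair each vertex outside $S$ with an edge joining it to an earlier neighbor. The pairs are disjoint, because an edge can be chosen only by its later endpoint.

Replace the two rates in each pair by their average. By (P2), this does not decrease $H$. By (3) and (4), the resulting values are at most $2\rho$ for the users in $S$ and at most $\rho$ for all other users. Hence (P1) gives $H\le\rho\,\mu(|S|)\le\rho\,\mu(\alpha)$. ∎

*Proof of Theorem 3.1 for $L\ge2$:* Let $(G,s)$ be an instance of INDEPENDENT SET. We may assume $n\ge3$ and $1\le s\le n$. Apply Lemma 3.1 with $D=n$ and $N=n^{6K}$, and put $\lambda=\mu(s)\log n>1$. If $\alpha\ge s$, then

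$$
H^*\ge(6K-1)\lambda .
$$

If $\alpha\le s-1$, then $3N\le n^{6K+1}$ and (P3) give

$$
H^*\le\Big(1-\frac1{2K}\Big)(6K+1)\lambda<(6K-2)\lambda .
$$

Let $\theta$ be a rational number within $1/2$ of $(6K-\frac32)\lambda$. Then $H^*\ge\theta$ if and only if $\alpha\ge s$. Finding $\theta$ requires only $O(\log K)$ bits of $\mu(s)$ and $\log n$, and every channel entry is an integer with $O(K\log n)$ bits. The transformation therefore takes polynomial time. ∎

We add three remarks. First, the lower bound uses only real beamformers of unit norm. The hardness therefore persists if the beamformers must be real, or if the power constraints are equalities. Second, $H^*$ is continuous in the channel vectors and $\theta$ lies strictly inside the gap, so sufficiently small perturbations of the constructed channel do not change the answer. Third, the min-rate utility satisfies (P1) and (P2) but not (P3), since it has $\mu(s)=1$ for all $s<K$. This agrees with its polynomial time solvability [1, Theorem 3.3].

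### C. Hardness of Approximation

On graphs of bounded degree, a constant $N$ is enough for Lemma 3.1 to detect a constant relative gap in $\alpha$. This yields a stronger conclusion, proved in Appendix B. It relies on the PCP theorem, which is not used for Theorem 3.1.

**Theorem 3.2 (Bounded Channel Gains):** *There exist a constant $\epsilon>0$ and a positive integer $Q$ with the following property. For $H=H_2$ or $H_3$ and every fixed $L\ge2$, it is NP-hard to approximate $H^*$ within a factor $1+\epsilon$, even if all noise powers and power budgets equal one and all channel entries lie in $\{0,Q,Q^2\}$. Moreover, problem (1) is strongly NP-hard in these cases.*

## IV. CONCLUSION

A second transmit antenna lets a base station choose which of two receivers to spare, and this choice is enough to encode the independent set problem. One estimate of the optimal value, obtained by pairing vertices with edges, proves NP-hardness for both the proportional fairness and the harmonic mean utility whenever $L\ge2$. Applied to bounded degree graphs, the same estimate rules out a polynomial time approximation scheme unless P = NP. We have not tried to find the best constant in Theorem 3.2.

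## APPENDIX A
## PROOF OF THEOREM 3.1 FOR $L=1$

We use the logarithmic change of variables, as in [2]. If some direct channel $h_{kk}$ is zero, the utility vanishes identically. Otherwise $H^*>0$, so we may restrict attention to positive powers and write $|v_k|^2=\exp(y_k)$. The function

$$
t_k(\mathbf y)=\log\mathrm{SINR}_k=\log|h_{kk}|^2+y_k-\log\Big(\sigma_k^2+\sum_{j\ne k}|h_{jk}|^2\exp(y_j)\Big)
$$

is concave, because log-sum-exp is convex. The function $\psi(t)=\log\log(1+\exp t)$ is increasing. It is also concave, since with $z=\exp t$,

$$
\psi''(t)=\frac{z\,\big(\log(1+z)-z\big)}{(1+z)^2\log^2(1+z)}\le0 .
$$

Hence $\log r_k=\psi(t_k(\mathbf y))$ is concave in $\mathbf y$, and $1/r_k=\exp(-\log r_k)$ is convex. Problem (1) amounts to maximizing $\sum_k\log r_k$ for $H_2$, or minimizing $\sum_k1/r_k$ for $H_3$, subject to $y_k\le\log P_k$. Both are convex problems. ∎

## APPENDIX B
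## PROOF OF THEOREM 3.2

We use the following standard consequence of the PCP theorem [10] and the reductions of [11]. There are an integer $\Delta\ge2$ and a constant $\delta>0$ such that, given an $n$-vertex graph of maximum degree at most $\Delta$ and an integer $1\le s\le n$, it is NP-hard to distinguish $\alpha\ge s$ from $\alpha\le s-\delta n$.

Put $D=\Delta+1$ and $c=\exp(-\delta/(\Delta+2))<1$. Fix an even integer $t\ge2$ with $c(t+1)<t-1$. Construct the channel (2) with $N=D^t$. Its entries lie in $\{0,Q,Q^2\}$, where $Q=D^{t/2}$ is a constant. Let $\lambda=\mu(s)\log D$.

If $\alpha\ge s$, Lemma 3.1 gives $H^*\ge(t-1)\lambda$. Suppose instead that $\alpha\le s-\delta n$. Since $2K\le(\Delta+2)n$, repeated use of (P3) gives

$$
\mu(\alpha)\le\Big(1-\frac1{2K}\Big)^{\delta n}\mu(s)\le c\,\mu(s).
$$

As $D\ge3$, Lemma 3.1 now gives $H^*\le c(t+1)\lambda$. The two bounds differ by the constant factor $(t-1)/(c(t+1))>1$, which proves the first assertion for a sufficiently small $\epsilon$.

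Finally, $\log D\le\lambda\le2\log D$. The gap between the two bounds therefore lies in a fixed bounded interval, and its length is at least a positive constant. We can thus compute a rational threshold inside it with bounded numerator and denominator. The channel data and the threshold are then bounded by a constant, so the problem is strongly NP-hard. ∎

## REFERENCES

[1] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Coordinated beamforming for MISO interference channel: Complexity analysis and efficient algorithms," *IEEE Trans. Signal Process.*, vol. 59, no. 3, pp. 1142–1157, 2011.

[2] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, pp. 57–73, 2008.

[3] M. Razaviyayn, M. Sanjabi, and Z.-Q. Luo, "Linear transceiver design for interference alignment: Complexity and computation," arXiv:1009.3481, 2010.

[4] M. Locatelli and Z.-Q. Luo, "On the complexity of optimal power allocation in a multi-tone multiuser communication system," *IEEE Trans. Inf. Theory*, vol. 63, no. 10, 2017. Preprint: "On an open question about the complexity of a dynamic spectrum management problem," Optimization Online.

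[5] Y.-F. Liu, "Dynamic spectrum management: A complete complexity characterization," arXiv:1510.05860, 2015.

[6] W.-C. Li, T.-H. Chang, and C.-Y. Chi, "Multicell coordinated beamforming with rate outage constraint—Part I: Complexity analysis," arXiv:1405.2982, 2014.

[7] R. H. Etkin, D. N. C. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, pp. 5534–5562, 2008.

[8] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[9] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[10] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, no. 3, pp. 501–555, 1998.

[11] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, no. 3, pp. 425–440, 1991.
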